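\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lo}{\underline{v}}
\newcommand{\hi}{\overline{v}}

\title{Quasiconcave Least Squares: A Factor $N+\epsilon$ Algorithm\\
and Its Conditional Optimality in Dimension $N\ge5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares fitting of a quasiconcave function to finitely many
observations in $\R^N$. The function may also be required to be monotone,
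Lipschitz continuous, or permutation invariant. We show that the quasiconcave
envelope of suitably adjusted observations has loss at most $N+\epsilon$ times
the optimum, and that the adjustment can be computed in time polynomial in the
input length, $N$, and $1/\epsilon$. Our main result is that this factor is
essentially unavoidable in every fixed dimension $N\ge5$. Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains the
factor $N-1-\epsilon$. If the Unique Games Conjecture also holds, none attains
$N-\epsilon$. The proof converts an arbitrary $N$-uniform hypergraph into a
family of facets of an $N$-dimensional polytope, and nearly preserves its cover
number up to a known scaling. We also show that, for every $N\ge2$, exact
weighted fitting is NP-hard, and ranking constraints rule out every constant
factor unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

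We consider the problem of fitting a quasiconcave function to observations that
may contain errors. Let $\Theta=\{\theta_1,\dots,\theta_J\}\subset\R^N$ be a set
of inputs, with observed values $\hat v_j$ and weights $w_j>0$. For a class $\F$
of quasiconcave functions on $\R^N$, the least squares problem is
\begin{equation}\label{eq:LS}
(\LS):\quad \inf_{f\in\F}\ \ell(f),\qquad
\ell(f):=\sum_{j=1}^J w_j\,(f(\theta_j)-\hat v_j)^2 .
\end{equation}
Our objective is to determine how well $\LS$ can be solved in polynomial time.

The problem arises in production analysis, where monotonicity and quasiconcavity
are the basic axioms on a production function. Mukherjee et al.~\cite{MPJM}
introduce this estimator, prove risk bounds for it, and compute it with a mixed
integer quadratic program (MIQP). The same axioms underlie preference robust
optimization with quasiconcave choice functions \cite{HXH}.

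Wu, Haskell, Huang, and Xu \cite{WHHX} treat the one-sided problem, where the
$\hat v_j$ are lower bounds. The smallest admissible function above these bounds
is the quasiconcave envelope (QCoE). They replace its mixed integer formulation
by polynomially many linear programs (LPs), and point out that their method does
not cover least squares. Indeed, the QCoE of the raw data can be a poor fit. For
increasing functions on the line, unit weights, and observations $1,0,\dots,0$,
it has loss $J-1$, while the optimum is below $1$. This leaves the question of
whether the MIQP can also be avoided, exactly or approximately.

For $N=1$ the problem is isotonic or unimodal regression, which is tractable
\cite{Stout}. Chen et al.~\cite{Chen} enforce quasiconvexity in any dimension
with an envelope operator, which is suited to the supremum norm. A related
geometric problem asks for one convex set of maximum weight among points with
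signed weights. It is polynomial in the plane \cite{islands}. Abam et
al.~\cite{Abam} show that it is NP-hard for $N\ge3$ and hard to approximate for
$N\ge4$. That problem has a single level set and a maximization objective, so
these results do not determine the approximability of $\LS$.

Our contributions are as follows. They hold for quasiconcave functions with any
combination of monotonicity, Lipschitz continuity, and permutation invariance.
\begin{enumerate}
\item A function with loss at most $(N+\epsilon)\val(\LS)$ can be computed in
time polynomial in the input length, $N$, and $1/\epsilon$
(Theorem~\ref{thm:alg}).
\item For each fixed $N\ge5$, the factor $N-1-\epsilon$ is impossible in
polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the Unique Games
Conjecture (UGC), the same holds for $N-\epsilon$ (Theorem~\ref{thm:hard}). Under
these two hypotheses, the approximation threshold equals the dimension.
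\item For each fixed $N\ge2$, solving $\LS$ exactly is NP-hard with polynomially
bounded integer weights (Theorem~\ref{thm:plane}). If the ranking constraints of
\cite{WHHX} are added, every constant factor is NP-hard
(Theorem~\ref{thm:rank}).
\end{enumerate}

The algorithm combines the QCoE with threshold rounding of a covering LP
\cite{Hochbaum} and the round-or-cut technique \cite{Carr}. General covering
methods \cite{Hochbaum,KY} lose a factor equal to the number of variables in a
constraint, which is $N+2$ here. We save one unit by guessing the highest point
and another by randomizing the threshold.

The lower bound is the main difficulty. The natural reduction from hypergraph
vertex cover makes each hyperedge a face of a polytope. It stops at hyperedges of
size $\lfloor N/2\rfloor$, since no $N$-polytope other than a simplex is more
neighborly than that. To reach size $N$, we first replace the hypergraph by a
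larger one whose hyperedges are collinear in the plane. This step adapts the
random sampling and container argument of Balogh and Solymosi \cite{BS}. We then
turn the lines into facets. The idea of doing so with a perturbed Veronese map
is, to our knowledge, due to Dobbins and Lee \cite{DL}, who construct polytopes
whose facets are hard to cover in the extremal sense. We give an explicit map
with a full proof. The new point is that the combined construction applies to an
\emph{arbitrary} hypergraph and has polynomial size.

Section~\ref{sec:prelim} collects facts about the QCoE. Section~\ref{sec:alg}
presents the algorithm and Section~\ref{sec:hard} the matching lower bound.
Section~\ref{sec:ext} treats exact fitting and ranking constraints, and
Section~\ref{sec:conc} concludes.

\paragraph{Notation}
We write $[n]:=\{1,\dots,n\}$, $a_+:=\max\{a,0\}$, $e_N$ for the last coordinate
vector, and $\val(\cdot)$ for an optimal value. A \emph{cover} of a hypergraph
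$H$ is a set of vertices meeting every edge, and $\tau(H)$ is the least size of a
cover. All input data are rational. An algorithm has \emph{factor} $c$ if it
always returns the values on $\Theta$ of some $f\in\F$ with
$\ell(f)\le c\,\val(\LS)$.

\section{Preliminaries}\label{sec:prelim}

We use the functional properties of \cite{WHHX}. Split the coordinates into
blocks of equal size, and let $\Sigma$ be the group of permutations of the
blocks. Let $L>0$.

\begin{definition}
A function $f:\R^N\to\R$ satisfies
\begin{itemize}
\item[] [QCo] if all of its upper level sets are convex;
\item[] [Mon] if $x\le y$ componentwise implies $f(x)\le f(y)$;
\item[] [Lip] if $|f(x)-f(y)|\le L\|x-y\|_\infty$ for all $x,y$;
\item[] [Prm] if $f\circ\sigma=f$ for all $\sigma\in\Sigma$.
\end{itemize}
A \emph{standard class} consists of all functions satisfying [QCo] and a chosen
subset of the other three properties.
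\end{definition}

From now on $\F$ is a standard class. It is closed under adding a constant and
under taking the maximum or minimum with a constant. When [Prm] is not imposed,
we let $\Sigma$ be trivial. Put $\lo:=\min_j\hat v_j$ and $\hi:=\max_j\hat v_j$.

The first lemma is essentially known; see \cite{WHHX} for the computation and
\cite{WHHX2} for the level sets. We include a proof that covers all standard
classes.

\begin{lemma}\label{lem:env}
For $u\in[\lo,\hi]^J$, there is a smallest function $\psi_u$ among all $f\in\F$
with $f\ge\lo$ and $f(\theta_j)\ge u_j$ for all $j$. Its value at a given point
can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $\rho:=1/L$ under [Lip] and $\rho:=0$ otherwise. Let $P:=\R^N_{\ge0}$ under
[Mon] and $P:=\{0\}$ otherwise. Define
\[
U_{j,t}:=\conv(\Sigma\theta_j)+\rho(u_j-t)[-1,1]^N+P\quad(t\le u_j),
\qquad U_t:=\conv\bigcup_{j:\,u_j\ge t}U_{j,t},
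\]
and $\psi_u(x):=\max\{\lo,\ \sup\{t:x\in U_t\}\}$. Every $f$ as in the statement
is at least $t$ on $U_t$, so $f\ge\psi_u$. The sets $U_t$ are convex,
$\Sigma$-invariant, and decreasing in $t$. They satisfy $U_t+P=U_t$ and
$U_t+\rho s[-1,1]^N\subseteq U_{t-s}$ for $s\ge0$. Hence $\psi_u\in\F$, and
clearly $\psi_u(\theta_j)\ge u_j$.

We have $x\in U_t$ if and only if there are a probability vector $\lambda$ on
$\{j:u_j\ge t\}$, points $p_j\in\lambda_j\conv(\Sigma\theta_j)$, and $p\in P$
with
\[
\Big\|x-p-\sum_jp_j\Big\|_\infty\le\rho\Big(\sum_j\lambda_ju_j-t\Big).
\]
By Birkhoff's theorem on doubly stochastic matrices, this is a linear system of
polynomial size. For each $i\in[J]$, maximize $t\le u_i$ subject to this system
with $\lambda$ supported on $\{j:u_j\ge u_i\}$. The largest of these LP values is
the supremum above. In particular, the supremum is attained when it is finite.
\end{proof}

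Each value of the envelope is determined by the highest observation and at most
$N$ others.

\begin{lemma}\label{lem:anchor}
Suppose $u_a=\max_ju_j$ and $\psi_u(x)\ge t$. Then there is $S\subseteq[J]$ with
$|S|\le N$ such that $\psi_{u'}(x)\ge t$, where $u'$ agrees with $u$ on
$S\cup\{a\}$ and equals $\lo$ elsewhere.
\end{lemma}
\begin{proof}
We may assume $t>\lo$. Then $x\in U_t$, so $t\le u_a$ and
$\theta_a\in U_{a,t}$. If $x=\theta_a$, take $S=\emptyset$. Otherwise, write $x$
as a convex combination of points $x_j\in U_{j,t}$, and consider the polytope
spanned by $\theta_a$ and the $x_j$. The ray from $\theta_a$ through $x$ leaves
this polytope in a face of dimension at most $N-1$. By Carath\'eodory's theorem
in that face, $x$ is a convex combination of $\theta_a$ and at most $N$ of the
$x_j$. Let $S$ be their indices.
\end{proof}

The last lemma of this section lets us prove hardness for all standard classes at
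once.

\begin{definition}
A map $g:\Theta\to\R$ is \emph{stable} if, for every $\theta\in\Theta$,
\[
\theta\notin\conv\{\theta'\in\Theta:g(\theta')>g(\theta)\}+\R_{\ge0}\,e_N .
\]
\end{definition}

\begin{lemma}\label{lem:normal}
Given $\Theta$, $L$, and a positive integer $Y$, we can compute in polynomial
time an affine bijection $T$ of $\R^N$ with the following property. For every
stable $g:\Theta\to[0,Y]$, some function $f$ satisfying {\rm[QCo]}, {\rm[Mon]},
{\rm[Lip]}, and {\rm[Prm]} has $f(T\theta)=g(\theta)$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Let $g$ be stable and $\theta\in\Theta$. Strict separation gives $\xi^\theta$
with $\xi^\theta_N\ge0$ and $\langle\xi^\theta,\theta'-\theta\rangle>0$ whenever
$g(\theta')>g(\theta)$. After perturbing and rescaling, $\xi^\theta_N=1$. The
usual size bounds for solutions of linear systems give an integer $B$ of
polynomial bit length, computable from $\Theta$ alone, such that we may take
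$\|\xi^\theta\|_\infty<B$ and all these inner products at least $1/B$.

Put $c_i:=2B(N-i)$ for $i\in[N]$, $\mu:=L/(2BN^2)$, $s:=YB/\mu$, and
\[
Tx:=s\,(x-\langle c,x\rangle e_N)+R\,(1,2,\dots,N).
\]
Here $R$ is large enough that every $T\theta$ has increasing coordinates. The
vector $\zeta^\theta:=\mu(\xi^\theta+c)$ has positive decreasing coordinates and
$\|\zeta^\theta\|_1\le L$. Moreover,
$\langle\zeta^\theta,T\theta'-T\theta\rangle
=YB\langle\xi^\theta,\theta'-\theta\rangle$. Consider the following minimum of
kinked majorants, in the terminology of \cite{WHHX}:
\[
f(x):=\min_{\theta\in\Theta,\ \sigma\in\Sigma}
\big\{g(\theta)+\langle\zeta^\theta,\sigma(x)-T\theta\rangle_+\big\}.
\]
It has all four properties. At $x=T\theta'$, the rearrangement inequality shows
that the identity is a minimizing $\sigma$. The term for $\theta$ is then at
least $g(\theta)+Y$ if $g(\theta)<g(\theta')$, and at least $g(\theta)$
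otherwise. So every term is at least $g(\theta')$, with equality for
$\theta=\theta'$.
\end{proof}

Quasiconcavity is invariant under $T$. In each reduction below, it therefore
suffices to exhibit a stable map with small loss and to bound the loss of every
quasiconcave function from below. After applying $T$ to the inputs, both bounds
hold for every standard class.

\section{Approximation}\label{sec:alg}

In this section we find a vector $u$ whose envelope $\psi_u$ has nearly minimal
loss.

\subsection{Rounding Algorithm}

Let $\Delta:=\max_j(\psi_{\hat v}(\theta_j)-\hat v_j)$. If $\Delta=0$, then
$\psi_{\hat v}$ has zero loss, so assume $\Delta>0$. If $f\in\F$ has largest
absolute residual $e$, then $\max\{f+e,\lo\}\ge\psi_{\hat v}$, which gives
$\Delta\le2e$. Therefore
\begin{equation}\label{eq:range}
B_0:=\tfrac14\Delta^2\min_jw_j\ \le\ \val(\LS)\ \le\
B_1:=\Delta^2\sum_jw_j .
\end{equation}

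We first discretize the function values. Fix $\epsilon\in(0,1]$. Put
$\kappa:=\epsilon/(15N)$ and $\eta:=\kappa\Delta\min_jw_j/(2\sum_jw_j)$, so that
$\eta^2\sum_jw_j\le\kappa B_0$. Let $\lo=t_0<\dots<t_m=\hi$ list all numbers in
$[\lo,\hi]$ of the form $\hat v_j$ or $\hat v_j\pm\eta(1+\kappa)^s$, with $s\ge0$
an integer. There are polynomially many. Define cells $I_r:=[t_r,t_{r+1})$ for
$r<m$ and $I_m:=\{t_m\}$, and let
$c_j(r):=\sup_{y\in I_r}w_j(y-\hat v_j)^2$. For $y\in I_r$,
\begin{equation}\label{eq:cell}
w_j(y-\hat v_j)^2\le c_j(r)\le(1+\kappa)^2w_j(y-\hat v_j)^2+w_j\eta^2 .
\end{equation}
The sequence $c_j$ is first nonincreasing and then nondecreasing. Set
$\alpha_{jr}:=(c_j(r-1)-c_j(r))_+$ and $\beta_{jr}:=(c_j(r)-c_j(r-1))_+$ for
$r\in[m]$. Then
\begin{equation}\label{eq:layer}
c_j(q)=\min_rc_j(r)+\sum_{r>q}\alpha_{jr}+\sum_{1\le r\le q}\beta_{jr}.
\end{equation}

For $q\in\{0,\dots,m\}^J$, write $\psi[q]$ for $\psi_u$ with $u_j=t_{q_j}$. The
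variable $z_{jr}$ will stand for the event $f(\theta_j)<t_r$. For a guess
$a\in[J]$ of the highest point and a guess $b\in\{0,\dots,m\}$ of its cell, we
introduce the relaxation
\begin{subequations}
\begin{align}
(\mathsf P(a,b)):\ \min_z\quad
&\Phi(z):=\sum_j\Big(\min_rc_j(r)
 +\sum_{r=1}^m\big(\alpha_{jr}z_{jr}+\beta_{jr}(1-z_{jr})\big)\Big)\\
\text{s.t.}\quad
&0=z_{j0}\le z_{j1}\le\dots\le z_{jm}\le1,\quad\forall j,\label{eq:b1}\\
&z_{ab}=0,\qquad z_{jr}=1,\quad\forall j,\ \forall r>b,\label{eq:b2}\\
&z_{ir}\le\sum_jz_{jq_j},\quad
 \forall (i,r,q)\text{ with }\psi[q](\theta_i)\ge t_r.\label{eq:cut}
\end{align}
\end{subequations}
There are exponentially many constraints \eqref{eq:cut}. We only test those that
are needed for rounding.

\begin{algo}[Round or cut]\label{algo:round}
The input is a vector $z$ satisfying \eqref{eq:b1}--\eqref{eq:b2}. For
$\vartheta\in(0,1/N]$, define
$q_j(\vartheta):=\max\{r:z_{jr}<\vartheta\}$. The vector $q(\vartheta)$ takes at
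most $Jm+1$ values. For each such value $q$ and each $i\in[J]$:
\begin{enumerate}
\item Find the cell $I_{r_i}$ containing $\psi[q](\theta_i)$.
\item Start from $q':=q$. For each $j\ne a$ in turn, reset $q'_j$ to $0$ if this
preserves $\psi[q'](\theta_i)\ge t_{r_i}$.
\item If $z$ violates \eqref{eq:cut} for $(i,r_i,q')$, return that constraint.
\end{enumerate}
If no constraint is returned, return the function $\psi[q(\vartheta)]$ of least
loss.
\end{algo}

\begin{theorem}\label{thm:alg}
For every standard class and $\epsilon\in(0,1]$, we can compute $u$ with
$\ell(\psi_u)\le(N+\epsilon)\val(\LS)$ in deterministic time polynomial in the
input length, $N$, and $1/\epsilon$.
\end{theorem}

For example, suppose $\hat v$ holds the values of any preliminary estimate of a
true function $f^*\in\F$. In the weighted Euclidean norm on $\Theta$, the
triangle inequality gives
$\|\psi_u-f^*\|\le(1+\sqrt{N+\epsilon})\,\|\hat v-f^*\|$. The shape constraints
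can thus be enforced in polynomial time with a loss of accuracy that does not
depend on $J$.

\subsection{Proof of Theorem~\ref{thm:alg}}

We show that the relaxation is valid, that rounding loses a factor of at most
$N$, and that polynomially many calls to Algorithm~\ref{algo:round} suffice.

\begin{lemma}\label{lem:relax}
For some $(a,b)$, we have $\val(\mathsf P(a,b))\le(1+\kappa)^3\val(\LS)$.
\end{lemma}
\begin{proof}
Let $f\in\F$. Truncating $f$ to $[\lo,\hi]$ does not increase its loss. Let $a$
maximize $f(\theta_j)$, let $I_b$ contain $f(\theta_a)$, and let $z_{jr}$ be the
indicator of $f(\theta_j)<t_r$. Then \eqref{eq:b1}--\eqref{eq:b2} hold. If the
right side of \eqref{eq:cut} is zero, then $f\ge\psi[q]$, so the left side is
zero too. Thus $z$ is feasible. By \eqref{eq:range}--\eqref{eq:layer},
\[
\Phi(z)\le(1+\kappa)^2\ell(f)+\kappa B_0\le(1+\kappa)^3\ell(f).
\]
Since there are finitely many pairs $(a,b)$, we may take the infimum over $f$.
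\end{proof}

\begin{lemma}\label{lem:round}
If Algorithm~\ref{algo:round} returns a function, its loss is at most
$N\Phi(z)$.
\end{lemma}
\begin{proof}
Fix $\vartheta$ and let $q=q(\vartheta)$. By \eqref{eq:b2}, $q_a=b=\max_jq_j$.
After Step 2, at most $N$ entries $q'_j$ with $j\ne a$ are nonzero. Otherwise
Lemma~\ref{lem:anchor} shows that one of them can still be reset. Since $\psi_u$
is nondecreasing in $u$, that entry would have been reset when it was examined.

Each remaining entry satisfies $z_{jq'_j}<\vartheta$, and $z_{ab}=0$. The test in
Step 3 therefore gives $z_{ir_i}<N\vartheta$ for every $i$. We also have
$r_i\ge q_i$. Now let $\vartheta$ be uniform on $(0,1/N]$. By \eqref{eq:b1},
\[
\Pr(r_i<r)\le\Pr(\vartheta\le z_{ir})\le Nz_{ir},\qquad
\Pr(r_i\ge r)\le\Pr(z_{ir}<N\vartheta)=1-z_{ir}.
\]
By \eqref{eq:cell} and \eqref{eq:layer}, the expected loss of
$\psi[q(\vartheta)]$ is at most $\mathbb E\sum_ic_i(r_i)\le N\Phi(z)$.
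\end{proof}

To complete the proof, let $B$ range over the numbers $B_0(1+\kappa)^s$, for
integers $s\ge0$, that are at most $(1+\kappa)^4B_1$. For each $(a,b,B)$,
consider the polytope defined by \eqref{eq:b1}--\eqref{eq:cut} and
$\Phi(z)\le B$. Given a separation oracle, the ellipsoid method finds a point of
a rational polytope or shows that it is empty. Its running time is polynomial in
the dimension and the largest encoding length of a defining inequality
\cite[Section 6.4]{GLS}.

We answer each oracle query by checking \eqref{eq:b1}, \eqref{eq:b2}, and
$\Phi(z)\le B$, and then calling Algorithm~\ref{algo:round}. This takes
polynomial time by Lemma~\ref{lem:env}. If a function is returned, we record it
and end the run. If the ellipsoid method outputs a feasible point, we apply
Algorithm~\ref{algo:round} to that point. So whenever the polytope is nonempty,
we record a function, and its loss is at most $NB$ by Lemma~\ref{lem:round}. By
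Lemma~\ref{lem:relax} and \eqref{eq:range}, this happens for some
$B\le(1+\kappa)^4\val(\LS)$. We return the best recorded function. Since
$N(1+\kappa)^4\le N+\epsilon$, the theorem follows.\qed

\section{Hardness of Approximation}\label{sec:hard}

We now show that the factor in Theorem~\ref{thm:alg} is inherent in the problem.

\begin{theorem}\label{thm:hard}
Fix $N\ge5$, a standard class, and $\epsilon>0$. Suppose
$\mathrm{NP}\not\subseteq\mathrm{BPP}$. The following hold even when all
$w_j=1$ and all $\hat v_j\in\{0,1\}$.

(i) No polynomial-time algorithm for $\LS$ has factor $N-1-\epsilon$.

(ii) If the UGC holds, no polynomial-time algorithm for $\LS$ has factor
$N-\epsilon$.
\end{theorem}

\subsection{Covers and Containers}

We need two published results. Part (i) of the first is due to Dinur, Guruswami,
Khot, and Regev \cite{DGKR}, and part (ii) to Khot and Regev \cite{KR}.

\begin{theorem}\label{thm:vc}
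Fix $k\ge3$ and $\epsilon\in(0,1)$. Given a $k$-uniform hypergraph $H$ and a
number $s>0$:

(i) it is NP-hard to distinguish $\tau(H)\le s$ from
$\tau(H)\ge(k-1-\epsilon)s$;

(ii) under the UGC, it is NP-hard to distinguish $\tau(H)\le s$ from
$\tau(H)\ge(k-\epsilon)s$.
\end{theorem}

The second is the hypergraph container theorem \cite{BMS,ST}. The form below
follows from \cite[Corollary 3.6]{ST} by bounding every codegree by the largest
pair codegree. A set of vertices is \emph{independent} if it contains no edge.

\begin{theorem}\label{thm:cont}
For each $k\ge2$ there is a constant $c\ge2$ with the following property. Let $G$
be a $k$-uniform hypergraph on a set $X_0$, with average degree $d>0$, in which
any two vertices lie in at most $d_2$ common edges. Let
$\alpha,\zeta\in(0,1/c)$ satisfy $c\,d_2\le\alpha\,d\,\zeta^{k-1}$. Then there is
a family $\mathcal C$ of subsets of $X_0$ such that:

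(i) every independent set is contained in a member of $\mathcal C$;

(ii) each member of $\mathcal C$ contains at most an $\alpha$ fraction of the
edges of $G$;

(iii) $\log|\mathcal C|\le c\,\zeta\,|X_0|\log(1/\alpha)\log(1/\zeta)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:hard}}

The reduction has three steps:
\begin{enumerate}
\item Replace an $N$-uniform hypergraph by a family of $N$-point lines in the
plane.
\item Lift these lines to facets of a polytope in $\R^N$.
\item Express the problem of covering the facets as an instance of $\LS$.
\end{enumerate}

A \emph{line system} $(X,\mathcal L)$ consists of a finite set
$X\subset\mathbb Z^2$ and a family $\mathcal L$ of nonvertical lines, each
containing exactly $N$ points of $X$. We view it as an $N$-uniform hypergraph on
$X$. The first coordinate of a point is its \emph{column}.

\begin{lemma}\label{lem:lines}
Fix $N\ge2$ and $\gamma\in(0,1/4)$. There is a randomized polynomial-time
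algorithm that, given an $N$-uniform hypergraph $H$ with at least one edge,
returns a line system $(X,\mathcal L)$ and a number $\Lambda>0$ such that, with
probability at least $0.9$,
\[
(1-3\gamma)\,\Lambda\,\tau(H)\le\tau(X,\mathcal L)
\le(1+\gamma)\,\Lambda\,\tau(H).
\]
\end{lemma}
\begin{proof}
Let $H=([n],E)$. By adding isolated vertices, we may assume that $n$ is a power
of two and is large in terms of $N$ and $\gamma$. Set
\[
p:=n^{-4N-2},\quad D:=n^{4N^2+N-2},\quad A:=n^2D,\quad \Lambda:=pA,\quad
X_0:=[n]\times[A+nD].
\]
A \emph{transversal} is a line $y=a+bx$ with $a\in[A]$ and $b\in[D]$. There are
$AD$ transversals. Each has one point of $X_0$ in every column, and each point
lies on at most $D$ of them.

Form $X$ by keeping each point of $X_0$ independently with probability $p$. Let
$\mathcal L$ consist of the transversals that contain exactly $N$ points of $X$
and for which the columns of these points form an edge of $H$. This takes
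polynomial time. Below, $o(\cdot)$ refers to $n\to\infty$.

\emph{Upper bound.} Each column of $X$ has expected size $(1+1/n)\Lambda$, and
$\Lambda\ge n$. By the Chernoff bound, all columns have size at most
$(1+\gamma)\Lambda$ with probability $1-o(1)$. The columns indexed by a minimum
cover of $H$ meet every line of $\mathcal L$. This gives the upper bound.

\emph{Containers.} Define a hypergraph $G$ on $X_0$, which does not depend on the
sample. For each transversal and each $e\in E$, the points of the transversal in
the columns of $e$ form an edge of $G$. So $G$ has $AD|E|$ edges and average
degree $d\ge D|E|/n$. Two points determine a line, so we may take $d_2=|E|$. Put
$\alpha:=\gamma n^{-N}$ and $\zeta:=pn^{-2}$. Then $D\zeta^{N-1}=n^{N+2}$, and
hence $\alpha d\zeta^{N-1}\ge\gamma n|E|$. Theorem~\ref{thm:cont} applies and
gives a family $\mathcal C$ with
\[
\log|\mathcal C|=O(\zeta\,nA\log^2n)=o(\Lambda).
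\]

Fix $C\in\mathcal C$. It contains at most $\alpha AD|E|\le\gamma AD$ edges of
$G$. So at least $(1-\gamma)AD$ transversals carry no edge inside $C$. On such a
transversal, the columns of the points outside $C$ form a cover of $H$. Counting
incidences between these transversals and $X_0\setminus C$ gives
\[
|X_0\setminus C|\ge(1-\gamma)A\,\tau(H).
\]
By the Chernoff bound, the inequality
\begin{equation}\label{eq:outside}
|X\setminus C|\ge(1-\gamma)^2\Lambda\,\tau(H)
\end{equation}
fails with probability at most $\exp(-\gamma^2(1-\gamma)\Lambda/2)$. It therefore
holds for all $C\in\mathcal C$ with probability $1-o(1)$.

\emph{Lower bound.} Let $Z$ be the set of points of $X$ that lie on a transversal
with more than $N$ points of $X$. Then
\[
\mathbb E|Z|\le(N+1)AD\binom n{N+1}p^{N+1}
\le\Lambda\,Dn^{N+1}p^N=\Lambda/n .
\]
So $|Z|\le\gamma\Lambda$ with probability $1-o(1)$. Let $S$ be any cover of
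$(X,\mathcal L)$. An edge of $G$ inside $X$ either lies in $Z$ or is the point
set of a line in $\mathcal L$. Hence $X\setminus(S\cup Z)$ is independent in $G$,
and lies in some $C\in\mathcal C$. Now \eqref{eq:outside} and $\tau(H)\ge1$ give
\[
|S|\ge|X\setminus C|-|Z|\ge(1-3\gamma)\Lambda\,\tau(H).\qedhere
\]
\end{proof}

The next lemma turns every line into a facet. It is the only place where we use
$N\ge5$.

\begin{lemma}\label{lem:lift}
Fix $N\ge5$. Given a line system $(X,\mathcal L)$, we can compute in polynomial
time an injection $\phi:X\to\mathbb Q^N$ such that, for every $l\in\mathcal L$:

(i) the $N$ points $\phi(X\cap l)$ are affinely independent;

(ii) some affine function $h_l$ on $\R^N$, whose last coefficient is $1$,
vanishes on $\phi(X\cap l)$ and is positive on the rest of $\phi(X)$.
\end{lemma}
\begin{proof}
For a small $\delta>0$ to be chosen, put $\tilde y:=y+\delta x^{N-2}$ and
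\[
\phi(x,y):=\big(x,x^2,\dots,x^{N-3},\ \tilde y,\ x\tilde y,\ \tilde y^2\big).
\]
This map is injective. Let $l\in\mathcal L$ be the line $y=a+bx$, and let
$x_1,\dots,x_N$ be the distinct columns of $X\cap l$. Put $s:=\tilde y-a-bx$.
Since $N-3\ge2$, each of
\[
1,\ x,\ \dots,\ x^{N-3},\ s,\ xs,\ s^2
\]
is an affine function of $\phi(x,y)$. Only $s^2$ involves the last coordinate,
and it does so with coefficient $1$.

(i) On $l$ we have $s=\delta x^{N-2}$ and $xs=\delta x^{N-1}$. So the affine
functions of $\phi$, restricted to $X\cap l$, include all polynomials in $x$ of
degree less than $N$. These take arbitrary values at $x_1,\dots,x_N$, which
proves affine independence.

(ii) Write the remainder of $x^{2N-4}$ modulo $\prod_i(x-x_i)$ as
$x^{N-2}r(x)+q(x)$, where $\deg r\le1$ and $\deg q\le N-3$. Define $h_l$ by
\[
h_l(\phi(x,y))=s^2-\delta\,r(x)\,s-\delta^2q(x).
\]
On $X\cap l$ this equals $\delta^2\big(x^{2N-4}-x^{N-2}r(x)-q(x)\big)=0$.

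Let $B\ge1$ bound $|x^{N-2}|$, $|r(x)|$, and $|q(x)|$ over all columns $x$ of $X$
and all lines in $\mathcal L$. These quantities do not depend on $\delta$, so we
may take $\delta:=1/(4B)$. At a point of $X$ off $l$, the number $y-a-bx$ is
nonzero. If $a$ and $b$ are integers, as they are in Lemma~\ref{lem:lines}, its
absolute value is at least $1$. Then $|s|\ge3/4$ and
\[
h_l\ge|s|\big(|s|-\tfrac14\big)-\tfrac1{16}>0 .
\]
For a general line system, first multiply all second coordinates by a common
denominator of the numbers $a$ and $b$.
\end{proof}

\begin{lemma}\label{lem:fit}
Fix $N\ge5$, a standard class, and $\gamma\in(0,1)$. Given a line system
$(X,\mathcal L)$, we can compute in polynomial time an instance of $\LS$ with
unit weights and values in $\{0,1\}$ such that
\[
(1-\gamma)^2\,\tau(X,\mathcal L)\le\val(\LS)\le\tau(X,\mathcal L).
\]
\end{lemma}
\begin{proof}
Give each point of $\phi(X)$ the value $1$. For each $l\in\mathcal L$, choose
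$\lceil|X|/\gamma^2\rceil$ distinct points in the relative interior of the
simplex $F_l:=\conv\phi(X\cap l)$, and give them the value $0$. By
Lemma~\ref{lem:lift}, the $F_l$ are distinct faces of $\conv\phi(X)$, so all
these points are distinct.

Let $S$ be a minimum cover. Define $g:=1$ on $\phi(X\setminus S)$ and $g:=0$ on
the other points. Its loss is $|S|$. To check stability, let $g(\theta)=0$. By
minimality of $S$, the point $\theta$ lies in some $F_l$ and has a positive
barycentric coordinate at a vertex in $\phi(S)$. Suppose
$\theta\in\conv\phi(X\setminus S)+\R_{\ge0}e_N$. Since $h_l(\theta)=0$,
Lemma~\ref{lem:lift}(ii) forces $\theta\in\conv\phi((X\cap l)\setminus S)$. This
contradicts Lemma~\ref{lem:lift}(i). So $g$ is stable.

Conversely, let $f$ be quasiconcave. We may assume $\ell(f)\le|X|$. Then each
$F_l$ contains a point with $f\le\gamma$. By quasiconcavity, $f\le\gamma$ at some
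vertex of $F_l$. These vertices form a cover, and each contributes at least
$(1-\gamma)^2$ to the loss. Lemma~\ref{lem:normal} now gives the result.
\end{proof}

Lemmas~\ref{lem:lines} and \ref{lem:fit} transform an $N$-uniform hypergraph $H$,
in randomized polynomial time, into an instance that satisfies
\[
(1-\gamma)^2(1-3\gamma)\,\tau(H)\le\val(\LS)/\Lambda\le(1+\gamma)\,\tau(H)
\]
with probability at least $0.9$. An algorithm for $\LS$ with factor $c$ therefore
distinguishes $\tau(H)\le s$ from $\tau(H)\ge c's$ for any fixed $c'>c$, once
$\gamma$ is small enough. Both parts of Theorem~\ref{thm:hard} follow from
Theorem~\ref{thm:vc} with $k=N$.\qed

\section{Extensions}\label{sec:ext}

We give two further results, which already apply to production functions with two
inputs. Both reductions are deterministic. We describe them for $N=2$; for larger
$N$, prepend zero coordinates to all inputs.

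\paragraph{Exact Fitting in the Plane}
A single planar level set can be optimized in polynomial time \cite{islands}. The
next result shows that the nesting of the level sets makes the problem hard. An
integer weight can be read as a number of repeated observations.

\begin{theorem}\label{thm:plane}
For every fixed $N\ge2$ and every standard class, computing $\val(\LS)$ is
NP-hard, even when the weights and observed values are positive integers bounded
by a polynomial in $J$.
\end{theorem}
\begin{proof}
We reduce from vertex cover in a planar graph $G=(V,E)$ without isolated
vertices, which is NP-hard \cite{GJS}. A visibility drawing of $G$ can be
computed in polynomial time \cite{RT,TT}. In it, the vertices are disjoint
horizontal segments, and each edge is a vertical segment that joins its two ends
and meets no other vertex.

Sweep the drawing from left to right. This gives a sequence of \emph{events},
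consisting of the birth of each vertex and the occurrence of each edge, with
births first in case of ties. A vertex is \emph{alive} from its birth through its
last edge. At the event for an edge, its ends are consecutive in height among the
alive vertices. Give the events the \emph{levels} $2(|V|+|E|),\dots,4,2$, in this
order.

\emph{Construction.} We maintain a convex piecewise linear function on $\R$,
whose graph we call the \emph{chain}. It starts as $\max\{-x-1,0,x-1\}$. To
\emph{insert} a corner between two corners $u$ and $v$, take at each of them the
average of the two adjacent affine pieces. These two lines meet at the new
corner, and they replace the part of the chain between $u$ and $v$. The chain
stays convex, drops strictly between $u$ and $v$, and keeps $u$ and $v$ as
corners. Every new piece is an average of two earlier pieces, so all coordinates
have polynomial bit length.

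We process the events in order. The alive vertices will always be corners,
ordered from left to right by their heights in the drawing.
\begin{itemize}
\item At the birth of $v$, at level $y_v$, insert a corner $v$ between two
adjacent corners in the appropriate place. It is a data point with value $y_v$
and weight $1$.
\item At an edge $uv$ of level $t$, with $u$ left of $v$, insert $a$ between $u$
and $v$, and then $b$ between $a$ and $v$. No alive vertex is removed. Insert
$c_u$ between $u$ and its left neighbor, and $c_v$ between $v$ and its right
neighbor. Now $c_u,u,a,b,v,c_v$ are consecutive corners. The four new corners are
data points with value $t+1$. The midpoints of the five segments joining these
six corners are data points with value $t$.
\end{itemize}
The points $a$ and $b$ have weight $1$. If the edges at $u$ have levels
$t_1>\dots>t_k$, put $d_0:=1$ and $d_i:=y_u-t_i$. The point $c_u$ of the $i$th
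edge has weight $d_i^2-d_{i-1}^2$. These weights sum to $\Gamma_u:=d_k^2-1$. Let
\[
\Gamma:=\sum_{u\in V}\Gamma_u,\qquad Z:=\Gamma+|E|+\tau(G),\qquad
W:=\Gamma+2|E|+|V| .
\]
The data points other than midpoints have total weight $W$, and $W\ge Z$. Give
each midpoint the weight $16W^3$. We claim that $Z-\frac12\le\val(\LS)\le Z$,
which determines $\tau(G)$.

\emph{Upper bound.} Let $S$ be a minimum cover of $G$. Obtain $g$ from the
observed values as follows. Lower each $u\in S$ to the level of its last edge, at
cost $\Gamma_u+1$. For each $u\notin S$, lower all its points $c_u$ by $1$, at
cost $\Gamma_u$. For each edge, lower exactly one of $a,b$ by $1$, choosing the
one next to the end outside $S$ if there is such an end. The total loss is $Z$.
At an edge of level $t$, each of the five segments now has an endpoint with
$g\le t$.

To check stability at a point $\theta$, consider the chain just after the event
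of level $2\lfloor g(\theta)/2\rfloor$. All points with a larger value of $g$
have been created by then, so they lie on or above this chain. If $\theta$ is not
a midpoint, it is a corner of this chain, and a supporting line separates it from
those points. If $\theta$ is a midpoint, its segment has just been created. The
only other data points on that segment are its endpoints, and one of them has
$g\le g(\theta)$. Since the segment is a face of the region above the chain, the
stability condition holds in this case too.

\emph{Lower bound.} Let $f$ be quasiconcave with $\ell(f)\le Z$. Its residual at
each midpoint is at most $\gamma:=1/(4W)$. Put $f':=f-\gamma$. By quasiconcavity,
each of the five segments of an edge of level $t$ has an endpoint with $f'\le t$.
We bound the loss of $f'$ on the points other than midpoints.

Let $S$ be the set of $u\in V$ such that $f'(u)\le t_i$ for some edge level $t_i$
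of $u$. For $u\in S$, take the largest such $i$. Then $u$ contributes at least
$d_i^2$, and its later points $c_u$ contribute at least $d_k^2-d_i^2$. The sum is
$\Gamma_u+1$. For $u\notin S$, the points $c_u$ contribute at least $\Gamma_u$.
The pair $a,b$ of an edge contributes at least $1$, and at least $2$ if $S$
misses that edge. Since $|S|$ plus the number of missed edges is at least
$\tau(G)$, the total is at least $Z$.

The triangle inequality gives $\sqrt{\ell(f)}\ge\sqrt Z-\gamma\sqrt W$. Hence
$\ell(f)\ge Z-2\gamma W=Z-\frac12$. Lemma~\ref{lem:normal} completes the proof.
\end{proof}

\paragraph{Ranking Constraints}
The model of \cite{WHHX} allows one more kind of information. Given
$\mathcal R\subseteq\Theta\times\Theta$, property [Rnk] requires
$f(\theta)\ge f(\theta')$ for all $(\theta,\theta')\in\mathcal R$. The QCoE
remains tractable under [Rnk], but Theorem~\ref{thm:alg} does not extend to it.

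\begin{theorem}\label{thm:rank}
Fix $N\ge2$ and a standard class. If ranking constraints are part of the input,
then no polynomial-time algorithm for $\LS$ has a constant factor unless
$\mathrm P=\mathrm{NP}$. This holds with unit weights and values in $\{0,1\}$.
\end{theorem}
\begin{proof}
Let $H=([n],E)$ be $k$-uniform with $E\ne\emptyset$, and put $Q:=3k|E|$. A
\emph{gate} consists of two inputs $(i,i^2)$ and $(i+1,(i+1)^2)$, and their
midpoint as output. All points below other than outputs are distinct integer
points of this parabola.

Represent each vertex by $Q$ points of value $1$, and force their fitted values
to be equal with [Rnk]. For each edge $\{v_1,\dots,v_k\}$, create gates
$G_2,\dots,G_k$ whose points have value $0$. Rank the first input of $G_2$ above
$v_1$. For $i>2$, rank the first input of $G_i$ above the output of $G_{i-1}$.
For $i\ge2$, rank the second input of $G_i$ above $v_i$. Finally, rank $4nQ$ new
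points of value $0$ above the output of $G_k$.

Given a minimum cover, let $g$ be $0$ on its vertices and $1$ on the others. Give
each input the value of the point ranked below it, and each output the minimum of
its two inputs. Then every $G_k$ has output $0$, and we put $g:=0$ on the
remaining points. This map is stable and satisfies [Rnk]. Its loss is at most
$Q\tau(H)+Q\le2Q\tau(H)$.

Conversely, let $f$ be quasiconcave, satisfy [Rnk], and have loss at most $nQ$.
Then $f\le1/2$ at the output of every $G_k$. Following the gates backward, each
edge has a vertex with $f\le1/2$. So $\ell(f)\ge Q\tau(H)/4$, and this bound is
trivial if $\ell(f)>nQ$. By Lemma~\ref{lem:normal}, an algorithm with factor $c$
estimates $\tau(H)$ within $8c$. For $k>8c+2$, this is NP-hard by
Theorem~\ref{thm:vc}(i).
\end{proof}

\section{Conclusion}\label{sec:conc}

The QCoE yields a polynomial-time algorithm for quasiconcave least squares with
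factor $N+\epsilon$. For $N\ge5$ this is optimal up to an additive $1+\epsilon$
unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and up to an arbitrarily small additive
term if the UGC also holds. Unless $\mathrm P=\mathrm{NP}$, the weighted problem
has no exact polynomial-time algorithm even with two inputs.

Some questions remain. We have not determined the best factor for
$N\in\{2,3,4\}$, and we do not know how to derandomize Lemma~\ref{lem:lines}. Our
algorithm uses the ellipsoid method and has not been tested numerically, so a
combinatorial version would be useful. Finally, our lower bounds concern the
worst-case objective value. They do not rule out efficient estimators with good
risk under a statistical model.

\begin{thebibliography}{99}
\bibitem{Abam} M.~A. Abam, A.~M. Lavasani, and D.~Pankratov, \emph{Maximum weight
convex polytope}, Canadian Conference on Computational Geometry, 2022.
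\bibitem{BMS} J.~Balogh, R.~Morris, and W.~Samotij, \emph{Independent sets in
hypergraphs}, J. Amer. Math. Soc., 28 (2015).
\bibitem{BS} J.~Balogh and J.~Solymosi, \emph{On the number of points in general
position in the plane}, Discrete Analysis, 2018.
\bibitem{islands} C.~Bautista-Santiago, J.~M. D\'iaz-B\'a\~nez, D.~Lara,
P.~P\'erez-Lantero, J.~Urrutia, and I.~Ventura, \emph{Computing optimal islands},
Oper. Res. Lett., 39 (2011).
\bibitem{Carr} R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips,
\emph{Strengthening integrality gaps for capacitated network design and covering
problems}, ACM--SIAM Symposium on Discrete Algorithms, 2000.
\bibitem{Chen} X.~Chen, V.~Chernozhukov, I.~Fern\'andez-Val, S.~Kostyshak, and
Y.~Luo, \emph{Shape-enforcing operators for generic point and interval estimators
of functions}, J. Mach. Learn. Res., 22 (2021).
\bibitem{DGKR} I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev, \emph{A new
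multilayered PCP and the hardness of hypergraph vertex cover}, SIAM J. Comput.,
34 (2005).
\bibitem{DL} M.~G. Dobbins and S.~Lee, \emph{Polytopes with large transversal
ratio}, preprint, 2026.
\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, \emph{Some
simplified NP-complete graph problems}, Theoret. Comput. Sci., 1 (1976).
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric
Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{HXH} W.~B. Haskell, H.~Xu, and W.~Huang, \emph{Preference robust
optimization for choice functions on the space of CDFs}, SIAM J. Optim., 32
(2022).
\bibitem{Hochbaum} D.~S. Hochbaum, \emph{Approximation algorithms for the set
covering and vertex cover problems}, SIAM J. Comput., 11 (1982).
\bibitem{KR} S.~Khot and O.~Regev, \emph{Vertex cover might be hard to
approximate to within $2-\varepsilon$}, J. Comput. System Sci., 74 (2008).
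\bibitem{KY} C.~Koufogiannakis and N.~E. Young, \emph{Greedy
$\Delta$-approximation algorithm for covering with arbitrary constraints and
submodular cost}, Algorithmica, 66 (2013).
\bibitem{MPJM} S.~Mukherjee, R.~K. Patra, A.~L. Johnson, and H.~Morita,
\emph{Least squares estimation of a quasiconvex regression function}, J. R. Stat.
Soc. Ser. B, 86 (2024); arXiv:2003.04433.
\bibitem{RT} P.~Rosenstiehl and R.~E. Tarjan, \emph{Rectilinear planar layouts
and bipolar orientations of planar graphs}, Discrete Comput. Geom., 1 (1986).
\bibitem{ST} D.~Saxton and A.~Thomason, \emph{Hypergraph containers}, Invent.
Math., 201 (2015).
\bibitem{Stout} Q.~F. Stout, \emph{Unimodal regression via prefix isotonic
regression}, Comput. Statist. Data Anal., 53 (2008).
\bibitem{TT} R.~Tamassia and I.~G. Tollis, \emph{A unified approach to visibility
representations of planar graphs}, Discrete Comput. Geom., 1 (1986).
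\bibitem{WHHX} J.~Wu, W.~B. Haskell, W.~Huang, and H.~Xu, \emph{Efficiently
computing the quasiconcave envelope with incomplete information},
arXiv:2008.13309.
\bibitem{WHHX2} J.~Wu, W.~B. Haskell, W.~Huang, and H.~Xu, \emph{Robust
data-driven quasiconcave optimization}, arXiv:2508.19787.
\end{thebibliography}
\end{document}
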